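\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fc}{\mathfrak{c}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\diag}{\operatorname{diag}}

\title{A short proof of the a priori bounds and stability regions\\ for Adam and other gradient descent optimization methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dereich, Graeber, Jentzen, and Riekert proved that the Adam optimizer stays bounded on diagonal quadratic stochastic optimization problems for every bounded sequence of learning rates. They also studied the stability regions of Nesterov's method, gradient descent, momentum, RMSprop, and Adam. We give a short, self-contained proof of both of their main theorems. The bound for Adam comes from one double geometric series. It uses only the sign of the gradient far from the origin, and its constant depends neither on the curvature nor on the regularization parameter. The three linear methods are treated together by factoring one quadratic polynomial. We also correct a quantifier in the original definition of the stability region and a factor in the threshold stated for Nesterov's method.
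\end{abstract}

\tableofcontents

\section{Introduction}

Neural networks are commonly trained with accelerated or adaptive variants of gradient descent (GD), among them momentum \cite{Polyak}, Nesterov's method \cite{Nesterov}, RMSprop \cite{RMSprop}, and Adam \cite{Adam}. A first question about any such method is for which learning rates its iterates stay bounded. Dereich, Graeber, Jentzen, and Riekert \cite{DGJR} studied this question for diagonal quadratic objectives. They found that the three linear methods have a finite threshold, whereas RMSprop and Adam have none, even in the presence of bounded noise.

The purpose of this article is to give a simple proof of their two main results, \cite[Theorems~1.2 and~1.3]{DGJR}, which appear below under the same numbers. Our proofs use no result from the literature. All references to \cite{DGJR} are to its version of September 2025.

\subsection{The stability region and the five optimizers}

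We write $\N=\{1,2,\dots\}$ and $\N_0=\N\cup\{0\}$, we denote the Euclidean norm by $\|\cdot\|$, and we set $0^0=1$. An optimizer is a sequence of functions $\Phi_n\colon(\R^d)^n\to\R^d$, $n\in\N$, where $\Phi_n$ turns the first $n$ gradients into the $n$-th update direction.

\begin{definition}[Stability region]\label{def:region}
Let $d\in\N$ and let $(\Phi_n)_{n\in\N}$ be an optimizer on $\R^d$. Its stability region is the set of all $(\gamma,\lambda)\in[0,\infty)\times[0,\infty)^d$ such that for all $\vartheta,\Theta_0\in\R^d$ the sequence given by
\begin{equation}\label{eq:traj}
\Theta_n=\Theta_{n-1}-\gamma\,\Phi_n\bigl(\diag(\lambda)(\Theta_0-\vartheta),\dots,\diag(\lambda)(\Theta_{n-1}-\vartheta)\bigr),\qquad n\in\N,
\end{equation}
is bounded.
\end{definition}

Here $\gamma$ is the learning rate and the objective is $\theta\mapsto\frac12\sum_{i=1}^d\lambda_i(\theta_i-\vartheta_i)^2$. Definition~\ref{def:region} is the form of the notion that the proofs in \cite{DGJR} use (see Lemma~5.2 there). Read literally, \cite[Definition~1.1]{DGJR} also requires \emph{every} trajectory to be unbounded for parameters outside the region, which fails for the constant trajectory $\Theta_n=\vartheta$. Theorem~\ref{thm:final} below says exactly which trajectories are unbounded.

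The optimizers are those of \cite[Section~5]{DGJR}. For $\alpha,\beta\in[0,1)$ and $\eps\in(0,\infty)$ the value of $\Phi_n(g_1,\dots,g_n)$ is
\begin{align}
&g_n+\textstyle\sum_{k=1}^n\alpha^{n+1-k}g_k &&\text{($\alpha$-Nesterov)},\label{eq:nest}\\
&(1-\alpha)\textstyle\sum_{k=1}^n\alpha^{n-k}g_k &&\text{($\alpha$-momentum)},\label{eq:mom}\\
&\frac{\frac{1-\alpha}{1-\alpha^n}\sum_{k=1}^n\alpha^{n-k}g_k}
{\eps+\bigl[\frac{1-\beta}{1-\beta^n}\sum_{k=1}^n\beta^{n-k}g_k^2\bigr]^{1/2}}
&&\text{($\alpha$-$\beta$-$\eps$-Adam)},\label{eq:adam}
\end{align}
with all operations taken coordinatewise. GD is the $0$-momentum optimizer, and $\beta$-$\eps$-RMSprop is the $0$-$\beta$-$\eps$-Adam optimizer.

\subsection{Stability regions of the optimizers}

The first main result identifies the five stability regions.

\begin{theorem}[Stability regions]\label{thm:regions}
Let $d\in\N$, $\alpha\in[0,1)$, $\beta\in(\alpha^2,1)$, $\eps\in(0,\infty)$, and for $h\in(0,\infty)$ let
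\[
\mathcal S(h)=\bigl\{(\gamma,\lambda)\in[0,\infty)\times[0,\infty)^d\colon \gamma\max\{\lambda_1,\dots,\lambda_d\}\le h\bigr\}.
\]
Then the stability region
\begin{enumerate}[label=(\roman*)]
\item of the $\alpha$-Nesterov optimizer is $\mathcal S\bigl(\frac{2(1+\alpha)}{1+2\alpha}\bigr)$,
\item of the GD optimizer is $\mathcal S(2)$,
\item of the $\alpha$-momentum optimizer is $\mathcal S\bigl(\frac{2(1+\alpha)}{1-\alpha}\bigr)$,
\item of the $\beta$-$\eps$-RMSprop optimizer is $[0,\infty)^{d+1}$, and
\item of the $\alpha$-$\beta$-$\eps$-Adam optimizer is $[0,\infty)^{d+1}$.
\end{enumerate}
\end{theorem}

We deduce Theorem~\ref{thm:regions} from Theorem~\ref{thm:final} in Section~\ref{sec:stability}. Items (ii)--(v) agree with \cite[Theorem~1.2]{DGJR}. Item~(i) is stated there with the threshold $2(1-\alpha^2)/(1+2\alpha)$, which for $\alpha>0$ is incorrect for the optimizer \eqref{eq:nest}. For example, take $d=1$, $\alpha=\frac12$, and $\gamma=\lambda=1$. Then \eqref{eq:traj} and \eqref{eq:nest} give $\Theta_1-\vartheta=-\frac12(\Theta_0-\vartheta)$ and $\Theta_n=\vartheta$ for all $n\ge2$, although $\gamma\lambda$ exceeds the stated threshold $\frac34$.

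The extra factor $1-\alpha$ enters in \cite[Subsection~5.5]{DGJR}, in the passage between two forms of Nesterov's method. The threshold in \cite[Corollary~4.3]{DGJR}, where the Hessian is $2\diag(\lambda)$, agrees with ours. Rescaling $\gamma$ in item~(i) shows that $2(1-\alpha^2)/(1+2\alpha)$ is the correct threshold for \eqref{eq:nest} divided by $1-\alpha$, so that normalization is covered as well. In both normalizations the regions in items (i)--(iv) increase strictly when $\alpha>0$, as asserted in \cite{DGJR}.

\subsection{A priori bounds for Adam}

The second main result allows noisy gradients and varying learning rates.

\begin{theorem}[A priori bounds]\label{thm:adam}
Let $d\in\N$, $\alpha\in[0,1)$, $\beta\in(\alpha^2,1)$, $\eps\in(0,\infty)$, $\fc,\Gamma\in[0,\infty)$, $\lambda\in\R^d$, let $(\Phi_n)_{n\in\N}$ be the $\alpha$-$\beta$-$\eps$-Adam optimizer, and let $\ell(\theta,x)=\|\diag(\lambda)(\theta-x)\|^2$ for $\theta,x\in\R^d$. For $n,j\in\N$ let $\gamma_n\in[0,\Gamma]$, let $J_n\in\N$, and let $X_{n,j}$ be a $[-\fc,\fc]^d$-valued random variable on a probability space $(\Omega,\mathcal F,\mathbb P)$. Let $\Theta_0\colon\Omega\to\R^d$ and for $n\in\N$ let
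\[
\cG_n=\frac1{J_n}\sum_{j=1}^{J_n}(\nabla_\theta\ell)(\Theta_{n-1},X_{n,j})
\qquad\text{and}\qquad
\Theta_n=\Theta_{n-1}-\gamma_n\Phi_n(\cG_1,\dots,\cG_n).
\]
Then, everywhere on $\Omega$ and for all $i\in\{1,\dots,d\}$,
\begin{equation}\label{eq:main}
\sup_{n\in\N_0}|\Theta_n^{(i)}|\le\max\{|\Theta_0^{(i)}|,\fc\}+B,
\qquad\text{where}\qquad
B=\frac{\Gamma}{\sqrt{1-\beta}\,\bigl(1-\alpha/\sqrt\beta\bigr)^2}.
\end{equation}
In particular, $\sup_{n\in\N_0}\|\Theta_n\|\le\|\Theta_0\|+\sqrt d\,(\fc+B)$.
\end{theorem}

We deduce Theorem~\ref{thm:adam} from Corollary~\ref{cor:quadratic} in Section~\ref{sec:adam}. Its hypotheses are those of \cite[Theorem~1.3]{DGJR}. The conclusion there, $\sup_n\|\Theta_n\|\le c\|\Theta_0\|+c$, follows with $c=\max\{1,\sqrt d\,(\fc+B)\}$, a constant that depends neither on $\lambda$ nor on $\eps$.

The idea of the proof is to split each Adam step into the contributions of the individual gradients. However large the $k$-th gradient is, it contributes at most a constant times $(\alpha/\sqrt\beta)^{n-k}$ to the $n$-th step, because it also enters the denominator. While a coordinate stays above $\fc$, all new gradients push it down. Only the earlier gradients can push it up, and their contributions to all later steps are dominated by a double geometric series.

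\subsection{Literature review}

The proof in \cite[Section~2]{DGJR} first bounds the momentum method with small varying learning rates, by an induction over the excursions of the trajectory (Proposition~2.2 there). It then bounds the Adam step by the Cauchy--Schwarz inequality, treats separately the times at which the second moment is small and large, and joins the two regimes by a further induction. One of our two ingredients comes from the proof of that Proposition~2.2: the gradients collected during an excursion have a favorable sign and can be dropped. There it is applied to the unnormalized momentum, whose size depends on the iterates that are to be bounded. This dependence is what calls for small learning rates, and hence for the two regimes.

Our other ingredient is to bound the second moment from below by a single one of its summands. This device is familiar from the regret analyses of Kingma and Ba \cite{Adam} and of Reddi, Kale, and Kumar \cite{RKK}. What we add is the combination of the two. If each gradient is normalized before the favorable ones are dropped, the bound on the remaining terms does not involve the trajectory. The auxiliary result on momentum, the two regimes, and the inductions are then not needed.

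The closest later result known to us is due to Fong and Yang \cite[Lemma~H.3]{FY}. It concerns deterministic Adam on diagonal quadratics, with a constant learning rate and without bias correction. They bound the momentum in terms of the second moment, show that the whole step points inward far from the minimizer, and conclude by a descent argument. They obtain a bound on the limit superior, with a smaller constant than $B$, but their setting does not include that of Theorem~\ref{thm:adam}. Our argument never determines the direction of a whole step, needs no descent estimate, and does not use that the gradient is linear.

Dereich, Do, and Jentzen \cite{DDJ} prove a priori bounds for Adam for a large class of strongly convex stochastic problems. Loh, Mireles James, Tao, and Xu \cite{LMTX} use an energy function to construct trapping regions for RMSprop on positive definite quadratics. Both works allow coupled coordinates, and we do not recover those results.

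For the linear methods we claim only a compact presentation. The analysis of momentum through its characteristic roots goes back to Polyak \cite{Polyak}. The thresholds for momentum and for Nesterov's method appear, up to normalization, in Cohen et al.\ \cite{Cohen}. The way we locate the roots is the degree two case of the classical Schur--Cohn test.

\subsection{Structure of this article}

Section~\ref{sec:adam} treats Adam and proves Theorem~\ref{thm:adam}. Section~\ref{sec:linear} treats a scalar recursion that contains GD, momentum, and Nesterov's method. Section~\ref{sec:stability} puts the two together and proves Theorem~\ref{thm:regions}.

\section{A priori bounds for the Adam and the RMSprop optimizer}\label{sec:adam}

Proposition~\ref{prop:sign} contains the whole argument for Adam. It concerns one coordinate and an arbitrary sequence of gradients subject to a sign condition. Corollary~\ref{cor:quadratic} checks this condition for quadratic problems.

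\subsection{A priori bounds under a sign condition}

\begin{prop}\label{prop:sign}
Let $\alpha\in[0,1)$, $\beta\in(\alpha^2,1)$, $\eps\in(0,\infty)$, $\fc,\Gamma,v_0\in[0,\infty)$, $m_0,x_0\in\R$. For $n\in\N$ let $\gamma_n\in[0,\Gamma]$, $g_n\in\R$, and
\begin{gather*}
m_n=\alpha m_{n-1}+(1-\alpha)g_n,\qquad v_n=\beta v_{n-1}+(1-\beta)g_n^2,\\
x_n=x_{n-1}-\gamma_n\,\frac{m_n/(1-\alpha^n)}{\eps+\sqrt{v_n/(1-\beta^n)}}.
\end{gather*}
Assume that
\begin{equation}\label{eq:sign}
x_{n-1}\,g_n\ge0\qquad\text{for all $n\in\N$ with $|x_{n-1}|>\fc$}.
\end{equation}
Then, with $q=\alpha/\sqrt\beta\in[0,1)$ and $K=\max\bigl\{\frac1{\sqrt{1-\beta}},\frac{|m_0|}{(1-\alpha)\eps}\bigr\}$,
\[
\sup_{n\in\N_0}|x_n|\le\max\{|x_0|,\fc\}+\frac{\Gamma K}{(1-q)^2}.
\]
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:sign}]
Put $g_0=m_0/(1-\alpha)$, so that $m_n=(1-\alpha)\sum_{k=0}^n\alpha^{n-k}g_k$. For $n\in\N$ we then have
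\[
x_n=x_{n-1}-\sum_{k=0}^n u_{n,k},
\qquad\text{where}\qquad
u_{n,k}=\frac{\gamma_n(1-\alpha)}{1-\alpha^n}\cdot\frac{\alpha^{n-k}g_k}{\eps+\sqrt{v_n/(1-\beta^n)}}.
\]
The first factor of $u_{n,k}$ lies in $[0,\Gamma]$. For $1\le k\le n$ we have $v_n\ge(1-\beta)\beta^{n-k}g_k^2$, and therefore
\begin{equation}\label{eq:term}
|u_{n,k}|\le\Gamma Kq^{n-k}.
\end{equation}
This also holds for $k=0$, since the second denominator is at least $\eps$ and $\alpha\le q$.

Fix $N\in\N_0$, put $R=\max\{|x_0|,\fc\}$, and let $\tau$ be the last time in $\{0,\dots,N\}$ with $x_\tau\le R$. If $\tau+2\le k\le n\le N$, then $x_{k-1}>\fc$, so $u_{n,k}\ge0$ by \eqref{eq:sign}. Dropping these terms and applying \eqref{eq:term} to the others gives
\[
x_N=x_\tau-\sum_{n=\tau+1}^N\sum_{k=0}^n u_{n,k}
\le R+\Gamma K\sum_{n=\tau+1}^N q^{n-(\tau+1)}\sum_{k=0}^{\tau+1}q^{(\tau+1)-k}
\le R+\frac{\Gamma K}{(1-q)^2}.
\]
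The hypotheses are invariant under $(x,g,m)\mapsto(-x,-g,-m)$, so $-x_N$ obeys the same bound.
\end{proof}

\subsection{A priori bounds for quadratic optimization problems}

\begin{cor}\label{cor:quadratic}
Let $d\in\N$, $\alpha\in[0,1)$, $\beta\in(\alpha^2,1)$, $\eps\in(0,\infty)$, $\fc,\Gamma\in[0,\infty)$, $\Theta_0\in\R^d$, and let $(\Phi_n)_{n\in\N}$ be the $\alpha$-$\beta$-$\eps$-Adam optimizer. For $n\in\N$ let $\gamma_n\in[0,\Gamma]$, $\kappa_n\in[0,\infty)^d$, $\xi_n\in[-\fc,\fc]^d$, and
\begin{equation}\label{eq:varying}
\cG_n=\diag(\kappa_n)(\Theta_{n-1}-\xi_n),\qquad
\Theta_n=\Theta_{n-1}-\gamma_n\Phi_n(\cG_1,\dots,\cG_n).
\end{equation}
Then \eqref{eq:main} holds for all $i\in\{1,\dots,d\}$.
\end{cor}

\begin{proof}[Proof of Corollary~\ref{cor:quadratic}]
By \eqref{eq:adam}, the sequences $x_n=\Theta_n^{(i)}$ and $g_n=\cG_n^{(i)}$ satisfy the recursions of Proposition~\ref{prop:sign} with $m_0=v_0=0$. If $|x_{n-1}|>\fc$, then $x_{n-1}-\xi_n^{(i)}$ has the sign of $x_{n-1}$, which gives \eqref{eq:sign}. Hence the proposition applies with $K=1/\sqrt{1-\beta}$.
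\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adam}]
Fix $\omega\in\Omega$ and apply Corollary~\ref{cor:quadratic} with $\kappa_n=(2\lambda_1^2,\dots,2\lambda_d^2)$ and $\xi_n=J_n^{-1}\sum_{j=1}^{J_n}X_{n,j}(\omega)$. This proves \eqref{eq:main}. The bound on the norm follows from $|\Theta_n^{(i)}|\le|\Theta_0^{(i)}|+\fc+B$ and the triangle inequality in $\R^d$.
\end{proof}

The more general \cite[Theorem~2.10]{DGJR} allows initial moments $v_0\ge0$ and $|m_0|\le\fc|x_0|+\fc$ in each coordinate. It follows from Proposition~\ref{prop:sign} in the same way, because $K$ is then at most an affine function of $|x_0|$. The upper and lower bounds on the curvatures assumed there are not needed.

\section{A priori bounds for the momentum and the Nesterov optimizer}\label{sec:linear}

The next proposition decides boundedness for a scalar recursion with two free coefficients $a$ and $b$. Each linear optimizer corresponds to one choice of these coefficients.

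\begin{prop}\label{prop:linear}
Let $\alpha\in[0,1)$, $a>b\ge0$, $h\ge0$, $x_0\in\R$, let $x_1=(1-ah)x_0$, and let
\begin{equation}\label{eq:twostep}
x_{n+1}-x_n=\alpha(x_n-x_{n-1})-h(ax_n-bx_{n-1}),\qquad n\in\N.
\end{equation}
Then $(x_n)_{n\in\N_0}$ is unbounded if and only if $x_0\ne0$ and $h>2(1+\alpha)/(a+b)$.
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:linear}]
If $h=0$ or $x_0=0$, the sequence is constant, so assume $h>0$ and $x_0\neq0$. Let $r,s\in\C$ be the roots of $p(z)=z^2-(1+\alpha-ah)z+\alpha-bh$, with $r\le s$ if they are real. Then
\[
rs=\alpha-bh<1,\qquad p(1)=h(a-b)>0,\qquad p(-1)=2(1+\alpha)-h(a+b).
\]
If the roots are not real, then $|r|^2=|s|^2=rs<1$ and $p(-1)>0$. If they are real, then $p(1)>0$ puts them strictly on the same side of $1$, and $rs<1$ forces $r\le s<1$ and $s>-1$. In that case $p(-1)=(1+r)(1+s)$ has the sign of $1+r$. So in both cases $|s|<1$, and we have $|r|\le1$ if $p(-1)\ge0$, while $r<-1$ if $p(-1)<0$.

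Equation \eqref{eq:twostep} says that $x_{n+1}-sx_n=r(x_n-sx_{n-1})$. Since $x_1=(r+s-\alpha)x_0$, it follows that
\[
x_{n+1}-sx_n=r^n(r-\alpha)x_0,\qquad n\in\N_0.
\]
If $p(-1)\ge0$, then $|x_{n+1}|\le|s||x_n|+2|x_0|$, and so $|x_n|\le2|x_0|/(1-|s|)$ for all $n$. If $p(-1)<0$, then $r^n(r-\alpha)x_0$ is unbounded, and hence so is $x_n$.
\end{proof}

\section{Asymptotic stability of the five optimizers}\label{sec:stability}

We now apply Sections~\ref{sec:adam} and~\ref{sec:linear} to individual trajectories. Besides Theorem~\ref{thm:regions}, the following result contains the strong and super strong stability statements for Adam in \cite[Subsection~5.6]{DGJR}, in which the learning rates and curvatures depend on time.

\begin{theorem}\label{thm:final}
Let $d\in\N$, $\alpha\in[0,1)$, $\beta\in(\alpha^2,1)$, $\eps\in(0,\infty)$, and $\vartheta,\Theta_0\in\R^d$.
\begin{enumerate}[label=(\roman*)]
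\item Let $(\Phi_n)_{n\in\N}$ be the $\alpha$-Nesterov, the GD, or the $\alpha$-momentum optimizer, and let $h_*$ be $\frac{2(1+\alpha)}{1+2\alpha}$, $2$, or $\frac{2(1+\alpha)}{1-\alpha}$, respectively. For $\gamma\in[0,\infty)$ and $\lambda\in[0,\infty)^d$, the sequence \eqref{eq:traj} is unbounded if and only if there is an $i\in\{1,\dots,d\}$ with $\gamma\lambda_i>h_*$ and $\Theta_0^{(i)}\ne\vartheta_i$.
\item Let $(\Phi_n)_{n\in\N}$ be the $\beta$-$\eps$-RMSprop or the $\alpha$-$\beta$-$\eps$-Adam optimizer. For every bounded sequence $(\gamma_n)_{n\in\N}$ in $[0,\infty)$ and every sequence $(\kappa_n)_{n\in\N}$ in $[0,\infty)^d$, the sequence \eqref{eq:varying} with $\xi_n=\vartheta$ is bounded.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:final}]
Write $\phi_n=\Phi_n(g_1,\dots,g_n)$. Formulas \eqref{eq:nest} and \eqref{eq:mom} give
\[
\phi_1=ag_1\qquad\text{and}\qquad\phi_{n+1}=\alpha\phi_n+ag_{n+1}-bg_n,
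\]
with $(a,b)=(1+\alpha,\alpha)$ for Nesterov's method and $(a,b)=(1-\alpha,0)$ for momentum. Fix $i$ and put $x_n=\Theta_n^{(i)}-\vartheta_i$. Along \eqref{eq:traj} we have $g_n^{(i)}=\lambda_ix_{n-1}$ and $x_n-x_{n-1}=-\gamma\phi_n^{(i)}$. So $(x_n)_{n\in\N_0}$ satisfies the hypotheses of Proposition~\ref{prop:linear} with $h=\gamma\lambda_i$, and $2(1+\alpha)/(a+b)=h_*$. GD is the case $\alpha=0$. This proves item~(i).

Item~(ii) is Corollary~\ref{cor:quadratic} with $\fc=\|\vartheta\|$ and $\Gamma=\sup_n\gamma_n$, and with $\alpha$ replaced by $0$ for RMSprop.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regions}]
Consider one of the three linear optimizers. By Theorem~\ref{thm:final}(i), all trajectories are bounded if $(\gamma,\lambda)\in\mathcal S(h_*)$, and otherwise the trajectory with $\Theta_0=\vartheta+(1,\dots,1)$ is unbounded. This proves items (i)--(iii). Items (iv) and (v) follow from Theorem~\ref{thm:final}(ii) with $\gamma_n=\gamma$ and $\kappa_n=\lambda$.
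\end{proof}

\begin{thebibliography}{99}

\bibitem{Cohen}
J.~M. Cohen, S.~Kaur, Y.~Li, J.~Z. Kolter, and A.~Talwalkar.
Gradient descent on neural networks typically occurs at the edge of stability.
\emph{International Conference on Learning Representations} (2021).

\bibitem{DDJ}
S.~Dereich, T.~Do, and A.~Jentzen.
Uniform a priori bounds and error analysis for the Adam stochastic gradient descent optimization method.
arXiv:2603.18899 (2026).

\bibitem{DGJR}
S.~Dereich, R.~Graeber, A.~Jentzen, and A.~Riekert.
Asymptotic stability properties and a priori bounds for Adam and other gradient descent optimization methods.
arXiv:2509.10476 (2025).

\bibitem{FY}
Y.~Fong and H.~Yang.
Adam at the edge of stability: Adaptive feedback, provable oscillation, and gradient reversal.
arXiv:2608.20638 (2026).

\bibitem{Adam}
D.~P. Kingma and J.~Ba.
Adam: A method for stochastic optimization.
\emph{International Conference on Learning Representations} (2015).

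\bibitem{LMTX}
K.~Loh, J.~D. Mireles James, M.~Tao, and Z.~Xu.
The dynamics of RMSProp beyond the stability threshold.
arXiv:2610.30078 (2026).

\bibitem{Nesterov}
Yu.~E. Nesterov.
A method of solving a convex programming problem with convergence rate $O(1/k^2)$.
\emph{Soviet Mathematics Doklady} 27 (1983), 372--376.

\bibitem{Polyak}
B.~T. Polyak.
Some methods of speeding up the convergence of iteration methods.
\emph{USSR Computational Mathematics and Mathematical Physics} 4, no.~5 (1964), 1--17.

\bibitem{RKK}
S.~J. Reddi, S.~Kale, and S.~Kumar.
On the convergence of Adam and beyond.
\emph{International Conference on Learning Representations} (2018).

\bibitem{RMSprop}
T.~Tieleman and G.~Hinton.
Lecture 6.5: RMSprop.
\emph{Neural Networks for Machine Learning}, Coursera (2012).

\end{thebibliography}

\end{document}
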